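# Testing k-Linearity at Half the Cost of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parity of exactly $k$ out of $n$ variables can be learned with about $\log_2\binom nk$ queries. We study how much is saved when one only has to test whether a function is such a parity. Let $L=\min\{k\log_2k,\log_2\binom nk\}$. For all $k\le n/2$, we show that adaptive testers need $(\frac12-o(1))L$ queries and that the non-adaptive query complexity is $(1+o(1))L$. We give a tester that attains the adaptive bound for all $k\le n^{3/4}$. For distinguishing $k$-linear from $(k+2)$-linear functions, we attain it whenever $k=o(n)$.

The lower bounds come from a sharp result in communication complexity. For all $k\le n/2$, the $k$-Hamming distance problem has randomized complexity $(1+o(1))L$, and a single message is optimal.

## 1 Introduction

How much cheaper is it to check that a function belongs to a class than to find out which member of the class it is? Property testing [16, 14] makes the question precise. Two functions $\mathbb F_2^n\to\mathbb F_2$ are *$\epsilon$-far* if they disagree on at least an $\epsilon$ fraction of the inputs. An *$\epsilon$-tester* for a class $\mathcal P$ queries a function $f$. With probability at least $\frac23$, it must accept if $f\in\mathcal P$ and reject if $f$ is $\epsilon$-far from every member of $\mathcal P$. It is *non-adaptive* if its queries do not depend on earlier answers.

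A function is *$k$-linear* if it has the form $f(x)=\alpha\cdot x$ for a vector $\alpha\in\mathbb F_2^n$ of Hamming weight $|\alpha|=k$. These functions are the standard hard instances for testing juntas, Fourier degree and decision tree depth. Blais and Kane [6] set the goal of finding the exact number of queries needed to test $k$-linearity, including the leading constant. By complementing $\alpha$, one may assume $k\le n/2$.

Learning gives the natural benchmark. Identifying $\alpha$ takes $\log\binom nk\pm O(1)$ queries, where logarithms are to base 2. If $k$ is below $\sqrt n$, a tester can first hash the variables into slightly more than $k^2$ classes and learn the hashed function. The better of the two methods costs about

$$L=L(n,k):=\min\Big\{k\log k,\ \log\binom nk\Big\}.$$

For $k\ge\sqrt n$ we have $L=(1-o(1))\log\binom nk$. Throughout, $0<\epsilon\le\frac12$, and $o(1)$ refers to $k\to\infty$, uniformly over $n$ in the stated range.

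**Previous work.** After early bounds by Fischer et al. [11] and Goldreich [13], an $\Omega(k)$ lower bound was proved by Blais, Brody and Matulef [5] and by Blais and Kane [6]. The bounds in [6] are $k-O(k^{2/3})$ for adaptive testers and $2k-O(1)$ for non-adaptive ones. For $k=n/2$, that paper also tests $k$-linearity with $\frac23n+o(n)$ queries, and distinguishes $k$-linear from $(k+2)$-linear functions with $\frac n2+O(1)$ queries. Its results are sharp only for $k$ near $n/2$.

Later work concerned the order of growth. Buhrman, García-Soriano, Matsliah and de Wolf [10] showed that the non-adaptive complexity is $\Theta(L)$ for constant $\epsilon$, and Bshouty [9] gave a tester with $O(k\log k+1/\epsilon)$ queries. Sağlam [17] proved the adaptive lower bound $\Omega(k\log k)$ for $k=O(\sqrt n)$. For $k=n^c$ with $\frac12<c<1$, the best adaptive bounds we know of are $\Omega(k)$ and the cost of learning.

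In the related *$k$-Hamming distance problem*, Alice and Bob hold $n$-bit strings and must decide whether they differ in at most $k$ places. Huang, Shi, Zhang and Zhu [15] gave a protocol with $O(k\log k)$ bits, and Sağlam [17] showed that this order is optimal for $k=O(\sqrt n)$. Blais, Brody and Ghazi [4] had found the optimal order for error below $k/n$. In source coding, Ahlswede and Csiszár [1] showed that computing the Hamming distance of two memoryless sources from a single message can require the same rate as reproducing the sender's string.

**Our results.** We prove that no tester improves on the benchmark by more than a factor of two.

**Theorem 1.** *For $k\le n/2$, every $\epsilon$-tester for $k$-linearity makes at least $(\frac12-o(1))L$ queries.*

The factor of two can be achieved, even well beyond $k=\sqrt n$.

**Theorem 2.** *For $k\le n^{3/4}$, there is an $\epsilon$-tester for $k$-linearity that makes $(\frac12+o(1))L+O(1/\epsilon)$ queries.*

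Without adaptivity, the benchmark is optimal over the whole range.

**Theorem 3.** *For $k\le n/2$, non-adaptive $\epsilon$-testers for $k$-linearity need $(1-o(1))L$ queries, and $(1+o(1))L+O(1/\epsilon)$ queries suffice.*

For larger $k$, we determine the cost of the distinguishing problem. We also show that testing remains cheaper than learning for every $k=n^c$ with $c<1$.

**Theorem 4.** *(i) If $k=o(n)$, then distinguishing $k$-linear from $(k+2)$-linear functions has query complexity $(\frac12+o(1))L$.*

*(ii) Fix an integer $r\ge2$. For $k\le n^{1-1/(2r-1)}$, there is an $\epsilon$-tester for $k$-linearity that makes $(1-\frac1r+o(1))L+O(1/\epsilon)$ queries.*

Blais and Kane compared adaptive testing at $k=n/2$ with learning, with non-adaptive testing, and with distinguishing. For constant $\epsilon$ and up to lower-order terms, our theorems give the following answers.

1. *Testing costs half as much as learning* for $\sqrt n\le k\le n^{3/4}$. It never costs less than half for $\sqrt n\le k\le n/2$.
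2. *Adaptivity saves a factor of exactly two* for $k\le n^{3/4}$. It never saves more.
3. *Testing costs no more than distinguishing* for $k\le n^{3/4}$.

For $n^{3/4}<k\le n/2$, we determine the adaptive testing complexity only to within a factor of two. In particular, we do not settle the conjecture of [6] that $\frac23n$ is optimal at $k=n/2$.

All of our lower bounds follow from one theorem.

**Theorem 5.** *Let $k\le n/2$. Every public-coin protocol that distinguishes Hamming distance $k$ from $k+2$ with a fixed positive advantage uses at least $(1-o(1))L$ bits, whatever its number of rounds. Conversely, one message of $(1+o(1))L$ bits solves the $k$-Hamming distance problem with public coins and error $o(1)$.*

**Implications.** As in [6], the lower bounds extend to other properties. The proofs are in Appendix B.

**Corollary 1.** *Let $k\le n/2$. Testing $k$-juntas, Fourier degree at most $k$, or decision tree depth at most $k$ requires $(\frac12-o(1))L$ adaptive queries and $(1-o(1))L$ non-adaptive queries.*

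We also obtain matching bounds for symmetric properties of linear functions. For $J\subseteq\{0,\dots,n\}$, let $\mathcal P_J$ consist of the $j$-linear functions with $j\in J$. Following [6], with a slightly different normalization, let $\Gamma$ be the maximum of $\min\{j,n-2-j\}$ over those $0\le j\le n-2$ for which exactly one of $j$ and $j+2$ lies in $J$.

**Corollary 2.** *Fix $\epsilon$ and let $\Gamma\to\infty$. The non-adaptive query complexity of $\epsilon$-testing $\mathcal P_J$ is $(1+o(1))L(n,\Gamma)$. The adaptive complexity is at least $(\frac12-o(1))L(n,\Gamma)$, and it equals $(\frac12+o(1))L(n,\Gamma)$ if $\Gamma\le n^{3/4}$.*

**Our techniques.** For the lower bound, we show that a protocol too short to transmit the difference of two strings leaves the distribution of their distance smooth. Let $H$ be the binary entropy function.

**Lemma 1.** *For each $0<\delta<1$ there is $c_\delta>0$ with the following property. Let $0<p\le\frac12$, let $X$ be uniform in $\mathbb F_2^N$, and obtain $Y$ by flipping each bit of $X$ independently with probability $p$. Put $W=|X+Y|$. If $\Pi$ is the transcript of a deterministic protocol on $(X,Y)$ that uses at most $(1-\delta)NH(p)$ bits, then for all real $\theta$,*

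$$\mathbf E\,\Big|\mathbf E\big[e^{\mathrm i\theta W}\mid \Pi,Y\big]\Big|\le\exp\big(-c_\delta\,p^2N\sin^2\theta\big).$$

The lemma follows from a weighted inequality for the noise operator with a complex parameter. We prove that inequality on two points and then tensorize, following the method of Bonami, Beckner and Weissler [8, 2, 18]. The weight function is what allows us to handle interaction.

For the upper bounds, we split the variables into buckets, most of which contain at most one relevant variable. The task is to verify this without locating those variables. We use a quadratic relation between the first two moments of a bucket, similar to the singleton tests used for data streams [12]. After learning about half of the first moments, we can evaluate suitable sums of these quadratic relations with linear queries. This step uses the multiplication property of low-degree polynomials, familiar from secure computation [3]. The algorithm for Theorem 4 develops the pairing idea of [6], with the pairing chosen adaptively.

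## 2 Preliminaries

**Notation.** For $0<p\le\frac12$ we have $H(p)\ge\max\{2p,\ p\log(1/p)\}$. We also use the standard estimates $k\log(N/k)\le\log\binom Nk\le NH(k/N)$ and $\sum_{j\le d}\binom Nj\le(eN/d)^d$ for $1\le d\le N$. Note that $L\ge k$ for $2\le k\le n/2$.

**Parity queries.** A query to $x\mapsto\alpha\cdot x$ returns a parity of $\alpha$. Hence, if a binary vector $y$ is a known affine function of $\alpha$, any parity of $y$ costs one query.

**Fact 6.** *If such a vector $y$ lies in a known set $\mathcal Y$, then $\lceil\log|\mathcal Y|+\log k\rceil$ non-adaptive queries identify it with probability at least $1-1/k$.*

Indeed, each wrong candidate agrees with $y$ on a uniformly random parity with probability $\frac12$.

**Property testing.** Put

$$K=\lceil k+k^{2/3}\rceil,\qquad n_0=\min\{n,\lceil K^2\log K\rceil\}.$$

The binomial estimates give

$$k\log(n_0/k)\le\log\binom{n_0}k\le(1+o(1))L.\tag{1}$$

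A *counter* is a parity-query algorithm that outputs $|\alpha|$ with probability $1-o(1)$ for each $\alpha\in\mathbb F_2^{n_0}$ with $|\alpha|\le K$. We stop an algorithm if it would exceed its stated number of queries, so query bounds hold for all inputs.

**Lemma 2.** *A counter with $q$ queries yields an $\epsilon$-tester for $k$-linearity on $n$ variables with $q+o(k)+O(1/\epsilon)$ queries. The tester is non-adaptive if the counter is.*

The proof uses standard tools and is given in Appendix A.

**Protocols.** We allow Bob to compute the output from the transcript and his own input. Consider a leaf $\pi$ of a deterministic protocol. Let $a_\pi$ and $b_\pi$ count the bits sent by Alice and by Bob on the path to $\pi$. Let $A_\pi$ and $B_\pi$ be the sets of their inputs that are consistent with their own bits on this path. The leaf is reached exactly on $A_\pi\times B_\pi$.

**Fact 7.** *For each $x$, the sets $B_\pi$ with $x\in A_\pi$ partition Bob's inputs. Moreover, for all $x$ and $y$,*

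$$\sum_{\pi:\,x\in A_\pi}2^{-b_\pi}\le1,\qquad\sum_{\pi:\,y\in B_\pi}2^{-a_\pi}\le1.$$

For the first inequality, give Alice the input $x$ and replace Bob by a fair coin. The summands are then the probabilities of the leaves. The second inequality is symmetric.

## 3 Proof of the General Lower Bound

*Proof (of the lower bound in Theorem 5).* Fix $0<\delta<\frac13$ and consider a protocol with at most $(1-3\delta)L$ bits. Implied constants in this proof may depend on $\delta$. Let $N=\min\{n,\lfloor k^{2-\delta}\rfloor\}$ and $p=k/N$. For large $k$,

$$p\le\tfrac12,\qquad p^2N\ge k^\delta,\qquad NH(p)\ge\log\binom Nk\ge(1-\delta-o(1))L.$$

So the protocol uses at most $(1-\delta)NH(p)$ bits. Run it on the pair $(X,Y)$ of Lemma 1, padded with zeros, and define

$$P(j)=\Pr[W=j\text{ and Bob accepts}]\qquad(j\in\mathbb Z).$$

Once the coins are fixed, acceptance is determined by $(\Pi,Y)$. Applying Lemma 1 and averaging over the coins gives

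$$\Big|\sum_jP(j)e^{\mathrm ij\theta}\Big|\le\exp(-c_\delta k^\delta\sin^2\theta).\tag{2}$$

The variable $W$ is binomial with mode $k$ and variance $\Theta(k)$. Hence $\|P\|_\infty\le\Pr[W=k]=\Theta(k^{-1/2})$.

Let $R=\lceil k^{\delta/4}\rceil$ and $m=\lceil4/\delta\rceil$. Define the averaging operator $(\mathcal MP)(j)=\frac1R\sum_{r=0}^{R-1}P(j-2r)$. The Fourier multiplier of $I-\mathcal M$ has modulus at most

$$\frac1R\sum_{r=0}^{R-1}|1-e^{2\mathrm ir\theta}|\le R|\sin\theta|.$$

By (2) and Fourier inversion,

$$\|(I-\mathcal M)^mP\|_\infty\le\max_{u\ge0}\,(Ru)^me^{-c_\delta k^\delta u^2}=O\big((Rk^{-\delta/2})^m\big)=O(1/k).$$

Expanding the power shows that $P=(I-\mathcal M)^mP+\mathcal MP'$ for some $P'$ with $\|P'\|_\infty\le2^m\|P\|_\infty$. The values of $\mathcal MP'$ at $k$ and $k+2$ differ by at most $2\|P'\|_\infty/R$. Therefore

$$|P(k+2)-P(k)|=O(k^{-1/2-\delta/4}).$$

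Since $\Pr[W=k+2]=(1-O(1/k))\Pr[W=k]$, the acceptance probabilities conditioned on $W=k$ and on $W=k+2$ differ by $O(k^{-\delta/4})$. The protocol thus has vanishing advantage. As $\delta$ was arbitrary, the bound follows. $\square$

*Proof (of Theorem 1).* We use the reduction of [5]. Given inputs $x$ and $y$, Alice and Bob answer a query $v$ to the function $v\mapsto(x+y)\cdot v$ by exchanging the bits $x\cdot v$ and $y\cdot v$. A $q$-query algorithm that distinguishes $k$-linear from $(k+2)$-linear functions therefore gives a protocol with $2q$ bits, so $q\ge(\frac12-o(1))L$. Distinct linear functions are $\frac12$-far, so every tester is such an algorithm. $\square$

We turn to Lemma 1. For $z\in\mathbb C$ and $f:\mathbb F_2^N\to\mathbb C$, define

$$T_zf(y)=\sum_xz^{|x+y|}f(x).$$

**Lemma 3.** *Let $0<\lambda,\gamma\le1$ and $\sin\theta\ne0$. Put*

$$z=\lambda e^{\mathrm i\theta},\qquad\tau=\frac{\gamma^2\lambda\sin^2\theta}{2048\ln(3/(\gamma\lambda))},\qquad\mu=\lambda^{1+\tau},\qquad\kappa=1+\mu+\gamma\lambda.$$

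*Then for all $f:\mathbb F_2^N\to\mathbb C$ and $g:\mathbb F_2^N\to[0,\infty)$,*

$$\sum_y|T_zf(y)|^{1+\tau}g(y)^{1-\tau}\le\kappa^{\tau N}\sum_x|f(x)|^{1+\tau}\big(T_\mu g(x)\big)^{1-\tau}.$$

*Proof (of Lemma 1).* The claim is trivial when $\sin\theta=0$. Otherwise, take $\lambda=p/(1-p)$ and $\gamma=\delta/4$ in Lemma 3. Let $C=(1-\delta)NH(p)$, and let $G$ be the expectation to be bounded. Since $\Pr[X=x,Y=y]=2^{-N}(1+\lambda)^{-N}\lambda^{|x+y|}$,

$$(1+\lambda)^NG=2^{-N}\sum_\pi\sum_{y\in B_\pi}|T_z\mathbf 1_{A_\pi}(y)|.$$

By Fact 7, the weights $2^{-N-a_\pi}$ on the pairs $(\pi,y)$ with $y\in B_\pi$ have total at most 1. Apply Jensen's inequality with these weights, and then Lemma 3 together with $a_\pi\le C-b_\pi$:

$$\begin{aligned}\big((1+\lambda)^NG\big)^{1+\tau}&\le2^{-N}\sum_\pi2^{\tau a_\pi}\sum_{y\in B_\pi}|T_z\mathbf 1_{A_\pi}(y)|^{1+\tau}\\&\le2^{\tau C}\kappa^{\tau N}\,2^{-N}\sum_x\ \sum_{\pi:\,x\in A_\pi}(2^{-b_\pi})^\tau\big(T_\mu\mathbf 1_{B_\pi}(x)\big)^{1-\tau}.\end{aligned}$$

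Fix $x$. By Fact 7, the numbers $2^{-b_\pi}$ in the inner sum add up to at most 1, and the numbers $T_\mu\mathbf 1_{B_\pi}(x)$ add up to $(1+\mu)^N$. Hölder's inequality bounds the inner sum by $(1+\mu)^{(1-\tau)N}$. Since $\kappa\le(1+\mu)(1+\gamma\lambda)$, we obtain

$$G^{1+\tau}\le2^{\tau C}(1+\gamma\lambda)^{\tau N}\big(p^{1+\tau}+(1-p)^{1+\tau}\big)^N.\tag{3}$$

We have $\lambda\le2p\le H(p)$, so $\log(1+\gamma\lambda)\le2\gamma H(p)$. Also $\tau\ln\frac1{1-p}\le\tau\ln\frac1p\le\gamma$, and $e^{-u}\le1-(1-\gamma)u$ for $0\le u\le\gamma$. It follows that

$$p^{1+\tau}+(1-p)^{1+\tau}\le1-(1-\gamma)\tau H(p)\ln2\le2^{-(1-\gamma)\tau H(p)}.$$

Substituting in (3) gives $G^{1+\tau}\le2^{-\gamma\tau NH(p)}$. Finally, $\lambda\ge p$ and $H(p)\ge p\log(1/p)$ imply $\tau H(p)=\Omega_\delta(p^2\sin^2\theta)$. Since $\tau<1$, the lemma follows. $\square$

*Proof (of Lemma 3).* Each of $T_z$ and $T_\mu$ is a product of $N$ commuting operators, one for each coordinate. The case $N=1$, summed over the edges of the cube in one direction, removes one factor of $T_z$ from $f$ and applies the corresponding factor of $T_\mu$ to $g$, at a cost of $\kappa^\tau$. So it suffices to treat $N=1$.

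Given $f$, we will find numbers $w_{ab}\ge0$, for $a,b\in\mathbb F_2$, such that

$$|T_zf(b)|^{1+\tau}\le\sum_a\mu^{|a+b|}w_{ab}^\tau|f(a)|^{1+\tau}\quad\text{for each }b,\tag{4}$$

$$\sum_b\mu^{|a+b|}w_{ab}\le\kappa\quad\text{for each }a.\tag{5}$$

These imply the lemma. Multiply (4) by $g(b)^{1-\tau}$ and sum over $b$. By Hölder's inequality and (5),

$$\sum_b\mu^{|a+b|}w_{ab}^\tau\,g(b)^{1-\tau}\le\kappa^\tau\big(T_\mu g(a)\big)^{1-\tau}.$$

*Two scalar inequalities.* For $x,y>0$ and $0<q<1$,

$$(x+y)^{1+\tau}\le q^{-\tau}x^{1+\tau}+(1-q)^{-\tau}y^{1+\tau},\tag{6}$$

$$(x+y)^{1+\tau}\le\big(1+2\sqrt{y/x}\big)^{2\tau}x^{1+\tau}+y^{1+\tau}.\tag{7}$$

Inequality (6) is convexity. For (7), scale so that $x=1$. If $y\ge1$, the mean value theorem gives

$$(1+y)^{1+\tau}-y^{1+\tau}\le(e(1+y))^\tau\le(1+2\sqrt y)^{2\tau}.$$

If $y\le1$, then $(1+y)^\tau\le1+\tau y$ and $y^\tau\ge1-\tau\ln(1/y)$, so

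$$(1+y)^{1+\tau}-y^{1+\tau}\le1+\tau y\big(2+\ln(1/y)\big)\le1+2\tau\sqrt y\le(1+2\sqrt y)^{2\tau}.$$

The last two steps use $1+\ln(1/u)\le1/u$ and $u\le\ln(1+2u)$ for $u=\sqrt y\in(0,1]$.

*Cancellation.* By continuity and scaling, assume $f(0)=1$ and $f(1)=te^{\mathrm i\varphi}$ with $t>0$. Interchanging the two points and rescaling replaces $(t,\varphi)$ by $(1/t,-\varphi)$. Since $\cos(\theta+\varphi)+\cos(\theta-\varphi)\le2|\cos\theta|$, we may assume

$$\cos(\theta+\varphi)\le|\cos\theta|\le1-\tfrac12\sin^2\theta.$$

Then $|T_zf(0)|^2\le(1+\lambda t)^2-\lambda t\sin^2\theta$. Hence

$$|T_zf(0)|^{1+\tau}\le e^{-\Delta}(1+\lambda t)^{1+\tau},\qquad|T_zf(1)|\le\lambda+t,\qquad\text{where }\Delta=\frac{\lambda t\sin^2\theta}{2(1+\lambda t)^2}.\tag{8}$$

Note that $\Delta\ge\frac18\sin^2\theta\cdot\min\{\lambda t,1/(\lambda t)\}$.

*Case 1: $t\le\gamma/48$.* Take

$$w_{00}=e^{-\Delta/\tau}\big(1+2\sqrt{\lambda t}\big)^2,\qquad w_{01}=\big(1+2\sqrt{t/\lambda}\big)^2,\qquad w_{10}=w_{11}=1.$$

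Inequalities (7) and (8) give (4), and (5) is clear for $a=1$. For $a=0$, using $\mu\le\lambda\le1$,

$$w_{00}+\mu w_{01}\le\mu+e^{-\Delta/\tau}+8\sqrt{\lambda t}+8t.\tag{9}$$

Here $\Delta/\tau\ge48t/\gamma$ and $48t/\gamma\le1$, so $e^{-\Delta/\tau}\le1-24t/\gamma$. By the AM–GM inequality, $8\sqrt{\lambda t}+8t\le\gamma\lambda+24t/\gamma$. Thus (9) is at most $\kappa$.

*Case 2: $t\ge256/(\gamma^2\lambda)$.* Interchange the two points, so that $t$ becomes $t'=1/t\le\gamma^2\lambda/256$. By the triangle inequality, the bounds in (8) hold for $t'$ with $\Delta$ replaced by 0. Use the weights of Case 1 with these values. The right side of (9) becomes $1+\mu+8\sqrt{\lambda t'}+8t'$, which is at most $\kappa$.

*Case 3: $\gamma/48<t<256/(\gamma^2\lambda)$.* Now $\Delta\ge\gamma^2\lambda\sin^2\theta/2048$, so $2e^{-\Delta/\tau}\le\gamma\lambda$. Take

$$w_{00}=w_{10}=\gamma\lambda,\qquad w_{01}=(1+\mu)/\mu,\qquad w_{11}=1+\mu.$$

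Then (4) follows from (8) and (6), with $q=\frac12$ for $b=0$ and $q=\mu/(1+\mu)$ for $b=1$. Both sums in (5) are at most $1+\mu+\gamma\lambda$. $\square$

## 4 Non-Adaptive Bounds

*Proof (of Theorem 3 and the upper bound in Theorem 5).* If the tester is non-adaptive, then Bob need not speak in the proof of Theorem 1, as observed in [10]. A $q$-query tester gives a protocol with $q$ bits, so $q\ge(1-o(1))L$.

For the upper bound, the number of vectors in $\mathbb F_2^{n_0}$ of weight at most $K$ is at most $(K+1)\binom{n_0}kn_0^{K-k}$. By (1), its logarithm is at most $(1+o(1))L$. Fact 6 gives a non-adaptive counter with $(1+o(1))L$ queries, and Lemma 2 turns it into a tester.

As shown in Appendix A, the counter also gives a non-adaptive algorithm that decides whether an arbitrary $\alpha\in\mathbb F_2^n$ has weight at most $k$, with $o(k)$ more queries and error $o(1)$. Alice sends the corresponding parities of her input $x$, and Bob runs the algorithm on $\alpha=x+y$. $\square$

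## 5 Upper Bounds

Both adaptive algorithms follow the same outline. Let $\alpha\in\mathbb F_2^{n_0}$ have weight at most $K$. We will choose an integer $s$ with

$$2^s\ge n_0/k,\qquad s\to\infty,\qquad s=O(\log k).$$

Put $b=\lfloor s^{1/3}\rfloor$. We will also choose a group size $\ell=o(b)$.

Create $b^2K$ *buckets*, each a copy of $\mathbb F_2^s$. Place the coordinates of $\alpha$ into their union by a uniformly random injection, and fill the unused positions with zeros. The *content* of a bucket is the set $S\subseteq\mathbb F_2^s$ of positions that hold a one, and its *load* is $|S|$. The moments

$$a(S)=\sum_{v\in S}v\in\mathbb F_2^s,\qquad M(S)=\sum_{v\in S}vv^{\mathsf T}\in\mathbb F_2^{s\times s}$$

are linear functions of $\alpha$.

**Algorithm 1.**

1. Query the parity of every bucket. Divide the buckets of odd load, in order, into *groups* of $\ell$, with fewer than $\ell$ left over. Call a group *clean* if all its loads equal 1.
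2. Run a *check*, described below, which flags some groups.
3. Use Fact 6 to recover the contents of all buckets outside the unflagged groups. Output the recovered weight plus $\ell$ times the number of unflagged groups.

There are at most $K/\ell$ groups. If the recovery succeeds and exactly the unclean groups are flagged, the output is $|\alpha|$.

The expected number of ones that share their bucket with another one is at most $K/b^2$. The probability that some load is at least $h$ is at most $Kb^{2-2h}$. So with probability $1-o(1)$, at most $K/b$ ones share a bucket and every load is at most $\log K$. We condition on loads with these two properties. The loads determine the groups. Given the loads, the contents of the buckets are independent uniformly random subsets of the prescribed sizes.

At most $K/b$ groups are unclean. The number of ones outside the clean groups is therefore at most

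$$D:=\lceil2\ell K/b\rceil+\ell=o(k).$$

Provided no clean group is flagged, Step 3 needs $D\log(eb^2K2^s/D)+O(\log k)=o(ks)$ queries. Step 1 makes $b^2K=o(ks)$ queries. The leading term thus comes from the check alone.

### 5.1 Checking by translation

*Proof (of Theorem 4).* Take $\ell=r$. In a group with contents $S_1,\dots,S_r$, query the vectors

$$d_j=a(S_1)+a(S_j),\qquad j=2,\dots,r.$$

Over all groups this costs at most $(1-\frac1r)Ks$ queries.

Once $d_j$ is known, the indicator vector of the symmetric difference $S_j\,\triangle\,(S_1+d_j)$ is a known linear function of $\alpha$. It is zero in a clean group. The concatenation of all these vectors has weight at most $rD$, so Fact 6 recovers it with $o(ks)$ queries. Flag each group that has a nonempty symmetric difference. In total, the algorithm makes $(1-\frac1r+o(1))ks$ queries.

An unflagged group consists of $r$ translates of one set of odd size, so its weight is $r$ modulo $2r$. Hence, with probability $1-o(1)$, the output is congruent to $|\alpha|$ modulo $2r$.

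For (i), first hash to $n_0$ coordinates as in Appendix A. Take $r=2$ and $s=\lceil\log(n_0/k)\rceil$, which tends to infinity because $k=o(n)$. The weight modulo 4 distinguishes $k$ from $k+2$, and by (1) the cost is at most $(\frac12+o(1))L$. The matching lower bound was shown in the proof of Theorem 1.

For (ii), we have $n_0/k\ge k^{1/(2r-2)}$. Take $s=\lceil\log(n_0/k)+\log\log k\rceil$. An unclean group escapes the check only if all its loads equal some $h$ with $3\le h\le\log K$, and $S_2,\dots,S_r$ are translates of $S_1$. This has probability at most

$$\Big(2^s\Big/\binom{2^s}h\Big)^{r-1}=O\big(2^{-(2r-2)s}\big)=o(1/k).$$

By a union bound, Algorithm 1 is a counter. Since $s=(1+o(1))\log(n_0/k)$, the claim follows from (1) and Lemma 2. $\square$

### 5.2 Checking by moments

With $r=2$, the translation check attains the constant $\frac12$ for $k\le n^{2/3}$. To go further we use the *defect*

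$$E(S)=M(S)+a(S)a(S)^{\mathsf T}.$$

A singleton has defect zero, while a larger set of odd size rarely does.

**Lemma 4.** *Let $h$ be odd with $3\le h\le2^{s/2}$, and let $S$ be a uniformly random $h$-element subset of $\mathbb F_2^s$. Then $\Pr[E(S)=0]=O(2^{-3s})$, and $\Pr[E(S)=E_0]=O(2^{-s})$ for every matrix $E_0$. The implied constants are absolute.*

*Proof (of Theorem 2).* Take $s=\lceil\log(n_0/k)\rceil$. Since $k\le n^{3/4}$, we have $2^{3s}\ge k$. In particular, all loads are at most $2^{s/2}$ for large $k$. Let $\ell=2^m$, where $m$ is even and tends to infinity slowly enough that $\ell=o(b)$.

*The check.* Index the contents of a group as $S_u$ for $u\in\mathbb F_2^m$. Write the map $u\mapsto a(S_u)$ as a multilinear polynomial with coefficients in $\mathbb F_2^s$, and split it as

$$a(S_u)=P(u)+Q(u).$$

Here $P$ contains the monomials of degree at least $m/2$, and $Q$ contains those of degree at most $m/2-1$. All coefficients are linear in $\alpha$. Query the coefficients of $P$. For one group this takes

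$$s\sum_{j\ge m/2}\binom mj=\Big(\frac12+O(m^{-1/2})\Big)\ell s$$

queries, and so at most $(\frac12+o(1))ks$ in total.

For each affine function $\phi:\mathbb F_2^m\to\mathbb F_2$, let

$$C_\phi=\sum_u\phi(u)E(S_u).$$

The entries of $\phi\,QQ^{\mathsf T}$ have degree at most $m-1$, so they sum to zero over $\mathbb F_2^m$. Therefore

$$C_\phi=\sum_u\phi(u)\Big(M(S_u)+P(u)P(u)^{\mathsf T}+P(u)Q(u)^{\mathsf T}+Q(u)P(u)^{\mathsf T}\Big).$$

Now that $P$ is known, the right side is a known affine function of $\alpha$, even though $Q$ has not been queried.

Query $\lceil2\log k\rceil$ random parities of the list $C=(C_\phi)_\phi$, and flag the group if any answer is nonzero. Over all groups this costs $O(k\log k/\ell)=o(ks)$ queries. A clean group has $C=0$ and is never flagged. With probability $1-o(1)$, every group with $C\ne0$ is flagged.

*Unclean groups have $C\ne0$.* Fix an unclean group and let $U=\{u:|S_u|\ge3\}$. Only these buckets contribute to $C$. Any three distinct points of $\mathbb F_2^m$ are affinely independent, so an affine function can take arbitrary prescribed values on them.

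If $|U|\le3$, then $C=0$ forces $E(S_u)=0$ for every $u\in U$. By Lemma 4 this has probability $O(2^{-3s})$.

If $|U|>3$, choose three of its buckets and condition on the contents of the others. The equation $C=0$ then prescribes the defect of each chosen bucket. The three contents are independent, so Lemma 4 again gives probability $O(2^{-3s})$.

By a union bound, some unclean group has $C=0$ with probability $O(2^{-3s}K/\ell)=O(1/\ell)=o(1)$. Hence Algorithm 1 is a counter with $(\frac12+o(1))ks$ queries. The theorem follows from (1) and Lemma 2. $\square$

*Proof (of Lemma 4).* Write $v\wedge w=vw^{\mathsf T}+wv^{\mathsf T}$. If $S=\{v_1,\dots,v_h\}$, then $E(S)=\sum_{i<j}v_i\wedge v_j$. Independent uniform vectors $v_1,\dots,v_h$ are distinct with probability at least $\frac12$. So we may bound probabilities for independent vectors, at the cost of a factor of 2.

Let $R=v_3+\dots+v_h$. Then

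$$\sum_{i<j}v_i\wedge v_j=(v_1+R)\wedge(v_2+R)+\sum_{3\le i<j}v_i\wedge v_j.$$

The pair $(v_1+R,v_2+R)$ is uniform and independent of $v_3,\dots,v_h$. By induction, for $h=2t+1$ the sum is distributed as $E_t=\sum_{i=1}^ty_i\wedge z_i$, where all $y_i$ and $z_i$ are independent and uniform.

For a linear functional $\psi$ on matrices, let $\beta(\psi)=\mathbf E(-1)^{\psi(y_1\wedge z_1)}$. For fixed $y_1$, the average over $z_1$ is 0 or 1, so $0\le\beta(\psi)\le1$. Fourier inversion gives, for every $1\le t'\le t$,

$$\Pr[E_t=E_0]=\mathbf E_\psi\big[(-1)^{\psi(E_0)}\beta(\psi)^t\big]\le\mathbf E_\psi\big[\beta(\psi)^{t'}\big]=\Pr[E_{t'}=0].$$

We can write $E_{t'}=V\Omega V^{\mathsf T}$, where $V$ is a uniform $s\times2t'$ matrix and $\Omega$ is the matrix of the standard symplectic form. If $E_{t'}=0$, then the rows of $V$ span a self-orthogonal space, which has dimension at most $t'$. For fixed $t'$, a union bound over the $t'$-dimensional subspaces gives $\Pr[E_{t'}=0]=O(2^{-t's})$. Taking $t'=1$ proves the second claim. Taking $t'=3$ proves the first claim for $h\ge7$.

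Finally, suppose that $S$ has 3 or 5 elements and $E(S)=0$. The set $S'=S\,\triangle\,\{a(S)\}$ has even size between 2 and 6, and both of its moments vanish. So every polynomial of degree at most 2 sums to zero over $S'$. Choose a coordinate that is not constant on $S'$ and keep the smaller side, which has at most three points. If more than one point remains, repeat this once. This isolates a single point by a product of at most two affine functions. That product sums to 1 over $S'$, a contradiction. $\square$

*Remark 1.* Any seven points of a three-dimensional affine subspace have defect zero. So the bound $O(2^{-3s})$ in Lemma 4 cannot be improved, and this is the source of the exponent $\frac34$. We do not know whether the optimal constant changes at that exponent.

## References

1. R. Ahlswede and I. Csiszár. To get a bit of information may be as hard as to get full information. *IEEE Trans. Inform. Theory*, 27(4):398–408, 1981.
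2. W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 102:159–182, 1975.
3. M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *Proc. STOC*, 1988.
4. E. Blais, J. Brody, and B. Ghazi. The information complexity of Hamming distance. In *Proc. APPROX/RANDOM*, 2014.
5. E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. In *Proc. CCC*, 2011.
6. E. Blais and D. Kane. Testing properties of linear functions. Manuscript. See also: Tight bounds for testing $k$-linearity. In *Proc. APPROX/RANDOM*, pages 435–446, 2012.
7. M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47:549–595, 1993.
8. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20(2):335–402, 1970.
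9. N. H. Bshouty. An optimal tester for $k$-linear. arXiv:2006.04409, 2020.
10. H. Buhrman, D. García-Soriano, A. Matsliah, and R. de Wolf. The non-adaptive query complexity of testing $k$-parities. arXiv:1209.3849, 2012.
11. E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.*, 68(4):753–787, 2004.
12. S. Ganguly. Counting distinct items over update streams. *Theoret. Comput. Sci.*, 378(3):211–222, 2007.
13. O. Goldreich. On testing computability by small width OBDDs. In *Proc. APPROX/RANDOM*, pages 574–587, 2010.
14. O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45(4):653–750, 1998.
15. W. Huang, Y. Shi, S. Zhang, and Y. Zhu. The communication complexity of the Hamming distance problem. *Inform. Process. Lett.*, 99(4):149–153, 2006.
16. R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 25(2):252–271, 1996.
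17. M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *Proc. FOCS*, 2018. arXiv:1808.06717.
18. F. B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.*, 32:102–121, 1979.

## A Property Testing Lemma

*Proof (of Lemma 2).* We remove the three restrictions on the counter's input in turn.

*Length.* If $n>n_0$, assign the $n$ coordinates independently and uniformly to $n_0$ classes, and replace $\alpha$ by its vector of class sums. A parity of the new vector is a parity of $\alpha$. If $|\alpha|\le K$, the weight is preserved except with probability $\binom K2/n_0=o(1)$.

*Weight.* Let $x$ have independent coordinates, each equal to 1 with probability $1/(2k)$. Then $\mathbf E(-1)^{\alpha\cdot x}=(1-1/k)^{|\alpha|}$. This is decreasing in $|\alpha|$, and its values at $k$ and $K$ differ by $\Omega(k^{-1/3})$. So $O(k^{2/3}\log k)=o(k)$ queries to the original vector give a *rough test*. With probability $1-o(1)$, it reports "light" if $|\alpha|\le k$ and "heavy" if $|\alpha|>K$.

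Run the rough test alongside the counter, and use the counter's output only if the report is "light". For every $\alpha$, with probability $1-o(1)$, we either learn $|\alpha|$ or correctly conclude that $|\alpha|>k$.

*Linearity.* Let $\mathcal P$ be any set of linear functions, and let $\mathcal A$ decide membership in $\mathcal P$ for linear inputs with error $o(1)$. We may assume $\epsilon\le0.01$. Given $f$, run the linearity test of [7] with $O(1/\epsilon)$ queries. It accepts every linear function, and it rejects with probability at least $0.99$ if $f$ is $\epsilon$-far from all linear functions.

Next run $\mathcal A$ directly on $f$, and let $x_1,\dots,x_q$ be its queries. Repeat the following ten times: choose $I\subseteq[q]$ and $v\in\mathbb F_2^n$ uniformly, and check that

$$f\Big(v+\sum_{i\in I}x_i\Big)+f(v)=\sum_{i\in I}f(x_i).$$

Accept if $\mathcal A$ accepts and all tests pass. A member of $\mathcal P$ is accepted with probability $1-o(1)$.

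Suppose $f$ is $\epsilon$-far from $\mathcal P$ but has distance less than $\epsilon$ from a linear function $g$. Then $g\notin\mathcal P$. If $f(x_i)\ne g(x_i)$ for some $i$, each repetition rejects with probability at least $\frac12-2\epsilon$. Otherwise, $\mathcal A$ behaves exactly as it does on $g$ with the same coins. So $f$ is accepted with probability at most $0.52^{10}+o(1)$.

None of these steps introduces adaptivity. $\square$

## B Proofs of Corollaries 1 and 2

*Proof (of Corollary 1).* Each of the three classes contains all $k$-linear functions and consists of functions of Fourier degree at most $k$. In $\pm1$ notation, a $(k+2)$-linear function is orthogonal to every such function, so it is $\frac12$-far from the class. A tester therefore distinguishes $k$-linear from $(k+2)$-linear functions, and the proofs of Theorems 1 and 3 apply. $\square$

*Proof (of Corollary 2).* Let $j$ attain the maximum in the definition of $\Gamma$. A tester for $\mathcal P_J$ distinguishes weight $j$ from weight $j+2$. After complementing $\alpha$ if necessary, it distinguishes $\Gamma$ from $\Gamma+2$. This gives both lower bounds.

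For the upper bounds, take $k=\Gamma$. Among the weights strictly between $\Gamma$ and $n-\Gamma$, membership in $J$ depends only on parity. Apply the rough test of Appendix A to $\alpha$ and to its complement. If both reports are "heavy", decide from the parity of $|\alpha|$, which costs one query. Otherwise, count the weight of one vector that was reported "light", using the counter of Section 4 or Section 5.2.

A parity of $\alpha$ determines the same parity of its complement, so in the non-adaptive case one set of queries serves both vectors. The last step of Appendix A extends the algorithm to arbitrary functions. $\square$
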